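# ON THE RATE OF STRONG CONVERGENCE OF DERIVATIVES IN FERMAT'S TIME OPTIMAL PROBLEM FOR SUBANALYTIC MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum time problem for $|x'|\le v(x)$ in $\mathbb R^N$, where the speed $v$ is bounded, upper semicontinuous and globally subanalytic. It may jump or vanish, and obstacles may have arbitrary subanalytic singularities. On bounded time intervals, any two solutions that are optimal to within $\varepsilon$ satisfy $\|x'-\bar x'\|_{L^1}\le C_\delta(\|x-\bar x\|_\infty+\sqrt\varepsilon)^{1-\delta}$ for every $\delta\in(0,1)$. We prove the corresponding estimate in every $L^p$, $p<\infty$, with exponents that are sharp up to $\delta$ and constants that are uniform in globally subanalytic families of uniformly bounded speeds. The estimate fails for general closed obstacles, and for semialgebraic anisotropic media.

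*Mathematics Subject Classification.* 49J21, 49K40, 32B20.
*Key words and phrases.* Time optimal, differential inclusions, rate of strong convergence, subanalytic sets.

## 1. Introduction

In 2008, A. Cellina, F. Monti and M. Spadoni [5] combined Visintin's theorem [17] with the reparametrization argument of [4] to study the minimum time problem for

$$x'(t)\in F(x(t)).$$

They showed that, when $\mathrm{co}\,F$ is upper semicontinuous with compact, strictly convex values, the derivatives of a uniformly convergent minimizing sequence converge strongly in $L^1$. Their model cases are Fermat's Principle and the Brachistochrone, where $F(x)$ is a sphere of radius $v(x)$. One of their motivations is the stability of numerical approximations. For that purpose one needs a rate, and none holds in the generality of [5].

We determine the rate, up to an arbitrarily small loss in the exponent, for every bounded, upper semicontinuous, globally subanalytic speed $v$. If $x_n$ reaches the target at time $t_n$ and $x_*$ reaches it in the minimum time $t_*$, then

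$$\|x_n'-x_*'\|_{L^1}\le C_\delta\big(\|x_n-x_*\|_\infty+\sqrt{t_n-t_*}\big)^{1-\delta}.$$

So, apart from an unavoidable square root, the derivatives converge almost as fast as the trajectories. We assume no uniqueness, transversality, constraint qualification or second order condition. The estimate follows from a structure theorem: every almost optimal solution is close to a piecewise polynomial curve with very few pieces.

The closest earlier results known to us concern the regularity of exactly optimal solutions. Albrecht and Berg [1] proved that switching points do not accumulate on a smooth analytic obstacle. Bernig and Lytchak [2] studied limits of inner metrics in subanalytic families, and proved that geodesics of subanalytic sets have one-sided directions. For sub-Riemannian minimizers, Sussmann [15] obtained analyticity on an open dense set in the analytic case, and Lokutsievskiy and Zelikin [9] obtained an $L^p$ Hölder modulus for the derivative. Here we must treat solutions that satisfy no optimality conditions. We also cannot apply the Łojasiewicz inequality to the minimum time, since even inner distances of subanalytic sets need not be subanalytic [19].

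We subtract a polynomial from the trajectory, rescale, and repeat. This is in the spirit of Yomdin's reparametrizations [18], of the adaptive partitions of Birman and Solomyak [3], and of the compactness and covering argument of Han, Hardt and Lin [8]. The rescaled problems have arbitrarily high barriers and arbitrarily thin channels. The main step, Lemma 3, is a strong convergence theorem for them. It uses Mostowski's Lipschitz stratifications [11], in the uniform version of Halupczok and Yin [7], and a tangency argument on strata of the kind used in [15].

## 2. Main results

*Definable* means globally subanalytic; see [16] for the basic properties. Semialgebraic sets and bounded subanalytic sets are definable. A *definable family* of sets or functions consists of fibers of one definable set or function.

A *medium* is a bounded, upper semicontinuous, definable function $v:\mathbb R^N\to[0,\infty)$. A *solution* in this medium is an absolutely continuous curve such that

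$$|x'(t)|\le v(x(t))\quad\text{a.e.}\tag{1}$$

This includes the solutions of the nonconvex problem $|x'|=v(x)$. A closed definable constraint $x(t)\in X$ is imposed by setting $v=0$ outside $X$. The *defect* of a solution on $[0,T_0]$ is $T_0$ minus the least time in which a solution can go from $x(0)$ to $x(T_0)$.

**Theorem 1.** *Let $\mathcal V$ be a definable family of media, all bounded by $\Lambda$. Let $T>0$, $0<\delta<1$ and $1\le p<\infty$. There is a constant $C$ with the following property. Let $x,\bar x$ be solutions on $[0,T_0]$, $T_0\le T$, in two media of $\mathcal V$, possibly the same, each with defect at most $\varepsilon$ in its own medium. Then*

$$\|x'-\bar x'\|_{L^p}\le C\Big(\|x-\bar x\|_\infty^{1/p}+\varepsilon^{1/\max\{2,p\}}\Big)^{1-\delta}.\tag{2}$$

**Theorem 2.** *Let $\mathcal V,T,\delta$ be as above. There are $k$ and $C$ with the following property. Let $0<\eta\le 1/2$, and let $x$ be a solution on $[0,T_0]$, $T_0\le T$, in a medium of $\mathcal V$, with defect at most $\eta^2$. Then $[0,T_0]$ has a partition into at most $C\eta^{-\delta}$ intervals, and there is a map $g$, polynomial of degree at most $k$ on each of them, such that*

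$$\|x'-g\|_{L^2}\le C\eta^{1-\delta}.$$

Let $(x_n)$ be a minimizing sequence for an arbitrary closed target. The restriction of $x_n$ to $[0,t_*]$ has defect at most $t_n-t_*$, so (2) gives the estimate stated in the Introduction. Definable speeds of linear growth, such as that of the Brachistochrone, are covered by setting $v=0$ outside a large closed ball. For semialgebraic media, the constants depend on $v$ only through $N$, $\Lambda$, and the number and degrees of the defining polynomials.

**Example 1.** The exponents $1/p$ and $1/\max\{2,p\}$ cannot be increased. Let $N=1$, with $v=1$ on $(-\infty,0)$ and $v=2$ on $[0,\infty)$. Move to the right at full speed from $-1$ and from $-1-h$, for a time $2$. For small $h>0$ we have $\varepsilon=0$, $\|x-\bar x\|_\infty=2h$ and $\|x'-\bar x'\|_{L^p}=h^{1/p}$.

Next let $N=2$ and $v\equiv1$. Let $x$ zigzag for a time $\ell$ at angles $\pm\varphi$ to an axis, and let $\bar x$ be its mirror image. The defects are at most $\ell\varphi^2$, the uniform distance is as small as we wish, and $\|x'-\bar x'\|_{L^p}=2\ell^{1/p}\sin\varphi$. Let either $\varphi$ or $\ell$ tend to zero.

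**Example 2.** Without definability there is no rate. Let $\phi(0)=0$, and on $[2^{-i},2^{1-i}]$ let $\phi$ be a sawtooth of slopes $\pm1$ and height $a_i$, vanishing at the endpoints. Let $v$ be the characteristic function of the union of the graphs of $\pm\phi$. The graph of $\phi$ is an optimal path from $(0,0)$ to $(1,0)$, and it remains optimal if its $i$-th part is reflected. The reflection changes the solution by $2a_i$ in $L^\infty$, and its derivative by $2^{1-i}$ in $L^1$. The numbers $a_i$ may decrease arbitrarily fast.

**Example 3.** Balls cannot be replaced by ellipsoids. Fix an integer $m\ge3$ and put

$$X=\{(r,\zeta)\in[0,1]\times\mathbb C:|\zeta|=r^m\},\qquad F(r,\zeta)=\{(r',\zeta'):r'^2+|\zeta'-ir^{1-m}\zeta\,r'|^2\le1\},$$

with $F(0)$ the unit ball. This map is continuous and semialgebraic on $X$. For $\zeta=r^me^{i\varphi}$ the inclusion reads

$$(1+m^2r^{2m-2})r'^2+(r^m\varphi'-rr')^2\le1 .$$

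So the fastest solutions from the origin to $\{r=h\}$ are the spirals $d\varphi/dr=r^{1-m}$. If $(r,\zeta)$ is one of them, so is $(r,-\zeta)$. Their uniform distance is $2h^m$, while their derivatives differ by at least $h^2$ in $L^1$. No exponent greater than $2/m$ is possible.

For the proofs, fix a nonprincipal ultrafilter on $\mathbb N$. All limits in $n$ are taken along it, and "for large $n$" means for all $n$ in some member of it. A sequence of sets or functions is *tame* if its terms belong to one definable family. Besides analytic cell decomposition and definable choice, we use four known facts.

**(F1)** [10], [6]. The pointwise limit of a tame sequence of functions is definable, with values in $[-\infty,\infty]$. If $(A_n)$ is tame and $\dim A_n\le d$, then $\lim A_n:=\{x:\lim\mathrm{dist}(x,A_n)=0\}$ is definable and has dimension at most $d$.

**(F2)** [14]. Let $\Sigma$ be an analytic cell and $\phi:\Sigma\times(0,s_0)\to\mathbb R$ definable. Near every point of $\Sigma$ outside a definable set of smaller dimension, and for small $s$, we have $\phi(j,s)=s^{-r}\psi(j,s^{1/r})$. Here $r$ is a positive integer and $\psi$ is analytic up to $s=0$.

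**(F3)** In a definable family of bounded cells, two points of a cell $A$ can be joined in $A$ by a path of length at most $C\,\mathrm{diam}\,A$. Indeed, the paths can be chosen in a definable family, so their coordinates have boundedly many intervals of monotonicity.

**(F4)** A definable family of compact sets $Y$, contained in a fixed ball, has a definable family of stratifications with closed skeleta $Y^0\subset Y^1\subset\cdots$ and the following property. Let $y\in Y^{d+1}$ be at distance at least $r\in(0,1]$ from $Y^d$. Then every unit vector tangent at $y$ to its stratum extends to a vector field on $Y$, tangent to all strata, with Lipschitz constant $C/r$. The constant $C$ is independent of $Y$. This is [7, Theorem 1.3.5] combined with the extension property [13, Proposition 1.5], whose constant depends only on the dimension and on the constants in Mostowski's conditions. See also [12].

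We shall need four lemmas.

**Lemma 1.** *A tame, locally uniformly bounded sequence of functions $\phi_n$ on a definable open set converges in $C^1_{\rm loc}$ outside a closed, nowhere dense definable set.*

*Proof.* Choose a tame sequence of closed nowhere dense sets $B_n$, outside which $\phi_n$ is $C^3$ and its partial derivatives of order at most three have locally constant signs. Take a closed cube disjoint from $\lim B_n$. For large $n$, the function $\phi_n$ and its first derivatives are convex or concave in each variable on this cube. Hence its first, and then its second, derivatives are uniformly bounded on smaller cubes. Apply (F1) and the Ascoli–Arzelà theorem. □

**Lemma 2.** *Write $x=(q,w)\in\mathbb R^{1+d}\times\mathbb R^{N-d}$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{1+d}$. Let $(U_n)$ be a tame sequence of lower semicontinuous real functions on a closed cube $Q$ centered on $\{w=0\}$. Outside a definable set of dimension at most $d$, every point of $Q\cap\{w=0\}$ has a neighborhood on which, for large $n$, there are uniformly Lipschitz vector fields $(e_k,\xi_{n,k}(x))$, $0\le k\le d$, with $\xi_{n,k}(q,0)=0$, whose local flows satisfy*

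$$U_n(\Phi_{n,k}^\tau(x))\le U_n(x)+C|\tau|\,|U_n(x)|,\tag{3}$$

*with $C$ independent of $n$.*

*Proof.* Put $\chi(u)=u/(1+|u|)$. For $0<h<1$ consider the following compact sets of points $(x,u)\in Q\times\mathbb R$:

$$A_0=\{w=0,\ u=0\},\qquad A_1=\{h\chi(U_n(x))\le u\le h\},\qquad A_2=Q\times\{-h,0,h\}.$$

Apply (F4) to the disjoint union $Y_{n,h}=\bigcup_iA_i\times\{ih^2\}$. Let $B_n$ be the set of accumulation points, as $h\to0$, of the projections of $Y_{n,h}^d$ to $Q$. Then $B_n\times\{0\}$ lies in the frontier of a definable set of dimension at most $d+1$. So $B_n$ and $\lim B_n$ have dimension at most $d$.

Take an interior point $x_0=(q_0,0)\notin\lim B_n$. For large $n$, and for $h$ small depending on $n$, the skeleton $Y^d_{n,h}$ has no points over a fixed ball about $x_0$. Use (F4) to extend the vectors $e_k$ from the point of $A_0$ over $x_0$. Over a fixed smaller ball, the matrix of $q$-components of the resulting fields is close to the identity. Multiplying by its inverse gives uniformly Lipschitz fields $\Xi_k$, tangent to the strata, with $q$-component $e_k$. Their local flows preserve each $A_i$.

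Fix $n$. Along a sequence $h\to0$, the $x$-component of $\Xi_k$ on the middle layer of $A_2$ converges uniformly to a field $(e_k,\xi_{n,k})$. Tangency to $A_0$ gives $\xi_{n,k}(q,0)=0$. The $u$-component vanishes on $A_2$, so on $A_1$ it is bounded by $C(\mathrm{dist}(u,\{-h,0,h\})+h^2)$.

Follow the trajectory in $A_1$ that starts at $(x,h\chi(U_n(x)))$. Its $x$-component tends to $\Phi^\tau_{n,k}(x)$. A subsequence of $u/h$ tends to a function $\zeta$ with

$$\zeta(0)=\chi(U_n(x)),\qquad|\zeta'|\le C|\zeta|(1-|\zeta|).$$

Thus $\psi=\chi^{-1}(\zeta)$ satisfies $|\psi'|\le C|\psi|$. Lower semicontinuity gives $U_n(\Phi_{n,k}^\tau(x))\le\psi(\tau)$, and (3) follows. □

Let $V(t,y)$ be real and lower semicontinuous. A curve $y\in H^1(I;\mathbb R^N)$ is *$\varepsilon$-minimal for $V$* if its action $\int_I(\frac12|y'|^2+V(t,y))\,dt$ is finite and exceeds by at most $\varepsilon$ the action of any curve on $I$ with the same endpoints.

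**Lemma 3.** *Let $(V_n)$ be a tame sequence of lower semicontinuous real functions on $[0,1]\times\mathbb R^N$. Let $y_n$ be $\varepsilon_n$-minimal for $V_n$, with $\varepsilon_n\to0$, $y_n(0)=0$ and*

$$\int_0^1\big(|y_n'|^2+|V_n(t,y_n)|\big)\,dt\le2 .$$

*There is a compact set $Z$ of Hausdorff dimension zero such that, on every compact interval in $[0,1]\setminus Z$, the functions $y_n'$ converge in $L^2$ and the functions $V_n(\cdot,y_n)$ converge in $L^1$, and both limits are analytic.*

*Proof.* Let $y$ be the uniform limit of $y_n$. Let $Z$ be the compact set of times that have no neighborhood on which the conclusion holds. Suppose that $\mathcal H^\theta(Z)>0$ for some $\theta\in(0,1)$. Call a set *large* if its outer $\mathcal H^\theta$ measure is positive.

**(a)** *Coordinates.* Choose a definable set $\Gamma$ of least dimension such that

$$K=\{t\in Z\cap(0,1):(t,y(t))\in\Gamma\}$$

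is large. We shall repeatedly replace $K$ by a large subset. In particular, we may localize, and we may discard the times at which $(t,y(t))$ belongs to a given definable set of smaller dimension.

We may take $\Gamma$ to be an analytic cell. It is parametrized as $(t,X(q))$, where $q=(t,z)$ ranges over an open subset of $\mathbb R^{1+d}$ and $X(t,\cdot)$ is an embedding. Let the columns of $E(q)$ be an analytic orthonormal frame of the normal space to $X(t,\cdot)$. Introduce coordinates $x=(q,w)$ by $y=X(q)+E(q)w$.

After localizing, the curves $x_n=(q_n,w_n)=(t,z_n,w_n)$ and their uniform limit $x=(q,w)=(t,z,w)$ stay in the interior of a small closed coordinate cube. We have $w=0$ on $K$. Subtracting the total derivative of $\langle\partial_tX,Ew\rangle$ does not affect minimality, and turns $\frac12|y'|^2$ into

$$L=L_0(q,z')+\tfrac12|w'|^2+\langle f(q,z'),w\rangle+\langle B(q,z')w,w'\rangle+\langle G(q,z')w,w\rangle .\tag{4}$$

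The coefficients are analytic in $q$ and polynomial in $z'$. Their degree is at most one for $B$ and at most two for the others. The function $L_0$ is uniformly convex in $z'$.

Let $\mu$ be the weak limit of the measures $(|x_n'|^2+|V_n(x_n)|)\,dt$. Note that $|x_n'|\ge1$. Remove the atoms of $\mu$ from $K$.

**(b)** *The effective potential.* Fix a rational $\gamma$ with $2-2\theta<\gamma<2$. For small $s>0$ put

$$\Omega_n(q,s)=\{w:|w|\le s,\ V_n(q,w)\le s^{-\gamma}\}.$$

A cell decomposition of the whole family splits these sets into a fixed number of possibly empty cells $\Omega_n^i(q,s)$.

Only the cells visited by the curves will matter. Let $T_i$ be the set of limits $(t,s)$, $s>0$, of sequences $(t_n,s_n)$ such that $w_n(t_n)\in\Omega_n^i(q_n(t_n),s_n)$ for large $n$. Call $i$ *active at $a$* if $(a,0)\in\overline{T_i}$. By shrinking $K$ we may assume that the active indices are the same at all its points.

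For $\zeta\in\mathbb R^{N-d}$, let $\omega_n^i(q,\zeta,s)$ be the number

$$\inf\{V_n(q,w)+\langle\zeta,w\rangle:w\in\Omega_n^i(q,s)\},$$

truncated to $[-s^{-2},s^{-2}]$. Let $\omega$ be the minimum of $\lim\omega_n^i$ over the active indices, or $s^{-2}$ if there are none. By (F1), $\omega$ is definable. It changes by at most $|\zeta|s$ when $\zeta$ is replaced by $0$.

After localizing, $\lim_{s\to0}\omega(q,0,s)$ is either an analytic function $V_0(q)$, or is identically $+\infty$ or $-\infty$. In the infinite cases put $V_0=0$. Set $U_n=V_n-V_0$, and add $V_0$ to $L_0$. The action is now $\int(L+U_n)$. Localizing again, we may assume that the flows of Lemma 2 are available for $U_n$.

**(c)** *Tangential velocities.* Let $\lambda$ be a scalar Lipschitz function with compact support, and let $1\le k\le d$. Compare $x_n(t)$ with $\Phi_{n,k}^{\tau\lambda(t)}(x_n(t))$. The $k$-th coordinate of $z_n$ changes by $\tau\lambda$. The changes in $w_n$ and $w_n'$ are bounded, respectively, by

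$$C|\tau\lambda||w_n|\qquad\text{and}\qquad C|\tau|\big(|\lambda'||w_n|+|\lambda||x_n'|\big).$$

The derivatives of $L-L_0$ with respect to $z,z',w,w'$ are bounded, respectively, by constant multiples of $|w||x'|^2$, $|w||x'|$, $|x'|^2$ and $|w'|+|w||x'|$. The second order remainder in $L$ is at most $C_\lambda\tau^2|x_n'|^2$. Use (3) and minimality, pass to the limit in $n$, and let $\tau\to0$ from both sides. This gives

$$\Big|\lim\int\big(\lambda'\partial_{z'}L_0+\lambda\,\partial_zL_0\big)(q_n,z_n')\Big|\le C\lim\int\big(|\lambda|R_n+|\lambda'||w_n||x_n'|\big),\tag{5}$$

where $R_n=|U_n(x_n)|+|w_n'||x_n'|+|w_n||x_n'|^2$.

The functions $\partial_{z'}L_0(q_n,z_n')$ converge weakly to $p=\partial_{z'}L_0(q,z')$. If a compact interval $J$ has an endpoint $a\in K$, then $w(a)=0$ and the Cauchy–Schwarz inequality give

$$\lim|J|^{-1}\int_J|w_n||x_n'|\le\mu(J).$$

Take for $\lambda$ a tent function with peak $1$ at $a$. By (5), the averages of $p$ on $[a-h,a]$ and on $[a,a+h']$ differ by at most $C\mu([a-h,a+h'])$. They therefore have a common limit $p(a)$, and the average of $p$ on $J$ is within $C\mu(J)$ of it.

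Define $\nu(a)$ by $\partial_{z'}L_0(q(a),\nu(a))=p(a)$. Freezing $q$ at $q(a)$ changes the average of $p$ by at most $C|J|^{-1}(\int_J|q'|)^2\le C\mu(J)$. Hence

$$\Big|\nu(a)-\frac1{|J|}\int_Jz'\Big|\le C\mu(J).\tag{6}$$

In particular, $\nu$ is continuous on $K$.

**(d)** *Choice of a point.* Put $j(a)=(q(a),\nu(a))$. Choose a definable set $\Sigma$ of least dimension that contains $j(a)$ for a large set of $a\in K$, and replace $K$ by that set. We may take $\Sigma$ to be an analytic cell. By the choice of $\Gamma$, its projection to the $q$-space is open. So $\Sigma$ is a graph over $q$ and some of the velocity coordinates. There is therefore a local analytic retraction $\pi$ onto $\Sigma$ that preserves $q$.

For $j=(q,\nu)\in\Sigma$ write $\omega(j,s)=\omega(q,f(j),s)$, and likewise for $\omega_n^i$. Choose tame maps $u_n^i(j,s)\in\Omega_n^i(q,s)$ that attain the corresponding infimum to within $1/n$. Put $u_n^i=0$ when the cell is empty.

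Apply Lemma 1 to $\omega_n^i$ and $u_n^i$, and (F2) to their limits and to the relevant differences of these limits. The closure of the exceptional set of Lemma 1 meets $\Sigma\times\{0\}$ in dimension less than $\dim\Sigma$. Definable subsets of $\Sigma$ of smaller dimension can be discarded.

All points of $K$ outside an $\mathcal H^\theta$-null set have the property that each of their left and right neighborhoods meets $K$ in a large set. We can thus choose such a point $t_0$ for which the following hold for $j\in\Sigma$ near $j_0=j(t_0)$ and small $s>0$.

- All $\omega_n^i$ and $u_n^i$ converge in $C^1_{\rm loc}$. Their limits have expansions as in (F2).
- Either $\omega\equiv s^{-2}$, or $\omega<s^{-2}$ everywhere and a single active index attains the minimum that defines $\omega$.
- Either $\omega\equiv V_0$, or the leading coefficient in the expansion of $\omega-V_0$ does not vanish at $j_0$.
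- The Euler–Lagrange vector field of $L_0$, in the variables $(t,z,z')$, is either everywhere or nowhere tangent to $\Sigma$.

Take a small time interval about $t_0$, and a compact range of small values $s>0$. For large $n$, the point $w_n(t)$ then belongs to no inactive cell $\Omega_n^i(q_n(t),s)$. This follows from the definition of $T_i$.

Suppose that $\omega\equiv s^{-2}$. A nonempty cell gives $\omega_n^i\le s^{-\gamma}+Cs$, so the active cells are empty for large $n$, locally uniformly. For $a\in K$ near $t_0$ we have $|w|\le C\sqrt h$ on $[a,a+h]$. Taking $s=2C\sqrt h$, we find $V_n(x_n)>s^{-\gamma}$ on this interval for large $n$. Hence $\mu([a,a+h])\ge c_0h^{1-\gamma/2}$ with $c_0>0$. It follows that, near $t_0$, the set $K$ is covered by $O(h^{\gamma/2-1})$ intervals of length $h$. This is impossible, since $1-\gamma/2<\theta$.

So a single active index $i$ attains the minimum. Its cells are nonempty for large $n$, locally uniformly, and $\omega\le s^{-\gamma}+Cs$. Write $u_n=u_n^i$ and $u=\lim u_n$. Since $|u|\le s$, the expansions give, as $(j,s)\to(j_0,0)$,

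$$|\partial_su|\le1+o(1),\qquad|\partial_ju|\le Cs,\qquad\omega-V_0=(c+o(1))s^\alpha .\tag{7}$$

Here either $\alpha<2$ and $\alpha c\ne0$, or $\alpha=2$ and $c\in\mathbb R$. The exponent $0$ is excluded by the definition of $V_0$. If $c>0$, then $\alpha\ge-\gamma>-2$.

From now on $I=[a,b]$ has its endpoints in $K$, $\ell=b-a$, and the notation $o(\cdot)$ refers to $a,b\to t_0$. Constants do not depend on $I$. By (6) and the implicit function theorem, there is an extremal $\sigma$ of $L_0$ that agrees with $z$ at $a$ and $b$, and such that $j_\sigma(t)=(t,\sigma(t),\sigma'(t))=j_0+o(1)$ on $I$. Put $r_n=z_n-\sigma$ and

$$D=\max_I|j_\sigma-\pi j_\sigma|,\qquad\kappa^2=\frac1\ell\lim\int_I(|r_n'|^2+|w_n'|^2),$$

$$\Delta(I)=\lim\int_I(L+U_n)(x_n,x_n')-\int_IL_0(j_\sigma).$$

Then $\Delta(I)$ is finite, and

$$D=o(1),\qquad\kappa^2\ell\le C\mu(I)=o(1),\qquad\lim\max_I(|r_n|+|w_n|)\le2\kappa\ell=o(1).\tag{8}$$

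Apply (5) to the tent with peak at $a$ and support $[a-h,b]$, and let $h\to0$. Subtract the corresponding exact identity for $\sigma$. The averages of $p$ and of $\partial_{z'}L_0(j_\sigma)$ on $I$ differ by $O(\kappa)$. By (8), all the remaining error terms, except the one containing $U_n$, are $O(\kappa\ell+\kappa^2\ell)=O(\kappa)$. The same argument applies at $b$, so

$$|\nu(a)-\sigma'(a)|+|\nu(b)-\sigma'(b)|\le C\Big(\kappa+\lim\int_I|U_n(x_n)|\Big).\tag{9}$$

**(e)** *An upper bound.* Fix a small $\epsilon>0$. We claim that

$$\Delta(I)\le\int_I\Big((\tfrac12+\epsilon)s'^2+(c+\epsilon)s^\alpha+CDs\Big)dt\tag{10}$$

for every $s\in H_0^1(I)$ that is positive inside $I$, provided $\max s$ and the distances of $a,b$ from $t_0$ are small enough in terms of $\epsilon$.

The comparison curve is essentially $z=\sigma$, $w=u_n(\pi j_\sigma,s)$. We first show that it can be attached to $x_n$ at negligible cost.

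Since $i$ is active at $a$, there are points $(\bar t,\bar s)\in T_i$ arbitrarily close to $(a,0)$. Take a corresponding sequence $(t_n,s_n)$, and put $\bar q_n=q_n(t_n)$ and $h=\bar s^{1+\gamma/2}$. Extend $\sigma$ slightly beyond $I$, and set

$$\zeta_n(\tau)=\Big(\bar q_n+\tau e_0,\ u_n\big(\pi(\bar q_n+\tau e_0,\sigma'(t_n+\tau)),s_n\big)\Big),\qquad0\le\tau\le h .$$

For large $n$, this curve has speed at most $C$, and $U_n\le C\bar s^{-\gamma}$ on it.

By (F3), we can join $x_n(t_n)$ to $\zeta_n(0)$ inside $\{\bar q_n\}\times\Omega_n^i(\bar q_n,s_n)$ by a path of length at most $C\bar s$. Continue this path along $\tau\mapsto\Phi_{n,0}^{-\tau}(\zeta_n(\tau))$. The whole path lies over $\bar q_n$, has length at most $C\bar s$, and satisfies $U_n\le C\bar s^{-\gamma}$ by (3). Parametrize it at constant speed as $\psi_n(\tau)$, $0\le\tau\le h$.

Then $\tau\mapsto\Phi_{n,0}^\tau(\psi_n(\tau))$ is an admissible curve on $[t_n,t_n+h]$, from $x_n(t_n)$ to $\zeta_n(h)$. Its action is at most

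$$Ch\big(1+\bar s^2/h^2+\bar s^{-\gamma}\big)\le C\bar s^{\,1-\gamma/2}.$$

Make the same construction backwards in time near $b$. Join the two free ends by

$$t\mapsto\big(t,\tilde z,u_n(\pi(t,\tilde z,\sigma'),\tilde s)\big).$$

Here $\tilde z-\sigma$ is affine. The function $\tilde s$ is an affine reparametrization of the part of $s$ between the two small heights $\bar s$, with an affine correction that tends to zero in $n$.

Use minimality and pass to the limit in $n$. This is allowed because $\tilde s$ stays away from zero, where $u_n$ and $\omega_n^i$ converge in $C^1$. Then let the two points of $T_i$ tend to $(a,0)$ and $(b,0)$. The cost of the connections tends to zero, as does $\tilde z-\sigma$, and $\mu$ has no atoms at $a$ or $b$.

On the limiting curve $w=u(\pi j_\sigma,s)$, the potential is bounded above by $\omega-V_0-\langle f(\pi j_\sigma),w\rangle$. By (4) and (7), the integrand exceeds $L_0(j_\sigma)$ by at most

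$$\tfrac12(1+\epsilon)s'^2+C_\epsilon s^2+(c+\epsilon)s^\alpha+CDs .$$

The same bound holds for $\tilde z,\tilde s$, with an error that tends to zero. The integral of $s^\alpha$ passes to the limit by monotone convergence. Poincaré's inequality absorbs $C_\epsilon s^2$, and (10) follows.

Multiply $s$ in (10) by a factor that tends to zero. If $\alpha<0$ and $c<0$, we obtain $\Delta(I)=-\infty$, so this case does not occur. If $\alpha>0$, we obtain $\Delta(I)\le0$.

**(f)** *A lower bound.* Uniform convexity and the Euler–Lagrange equation give, for any curve $\sigma+r$ in the cube,

$$\int_I\big(L_0(t,\sigma+r,\sigma'+r')-L_0(j_\sigma)\big)\ge\int_I(c_0|r'|^2-C|r|^2)-C(|r(a)|+|r(b)|).$$

In particular, on a short interval $\sigma$ minimizes $\int L_0$ among curves with its endpoints.

Put $f_n=f(\pi(q_n,\sigma'))$. Then

$$|f(q_n,z_n')-f_n|\le C(|r_n|+|r_n'|+|r_n'|^2+D).$$

By (8), replacing $f(q_n,z_n')$ by $f_n$ and dropping the last two terms of (4) costs at most $o(1)\kappa^2\ell+CD\kappa\ell^2$. So, for small fixed $\epsilon$ and $I$ close to $t_0$,

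$$\Delta(I)\ge\epsilon\kappa^2\ell+(\tfrac12-2\epsilon)\int_I|w'|^2+\lim\int_I\big(U_n(x_n)+\langle f_n,w_n\rangle\big)-CD\kappa\ell^2 .\tag{11}$$

Fix a small $s_1>0$ and take $s=\max\{|w_n(t)|,s_1\}$. For large $n$, either $w_n(t)$ lies in an active cell, or $V_n(x_n(t))>s^{-\gamma}$. The truncation from below plays no role, since $\omega$ is now bounded below. In both cases, (7) and the bound $\omega\le s^{-\gamma}+Cs$ give

$$U_n(x_n)+\langle f_n,w_n\rangle\ge(c-\epsilon)\max\{|w_n|,s_1\}^\alpha\quad\text{on }I,\text{ for large }n.\tag{12}$$

Insert this in (11) and let $s_1\to0$:

$$\Delta(I)\ge\epsilon\kappa^2\ell+\int_I\Big((\tfrac12-2\epsilon)|w'|^2+(c-\epsilon)|w|^\alpha\Big)-CD\kappa\ell^2 .\tag{13}$$

**(g)** *Conclusion.* Suppose first that $\alpha<2$ and $\alpha c<0$. Put

$$\beta=\frac{2+\alpha}{2-\alpha},\qquad m=\inf\Big\{\int_0^1(\tfrac12s'^2+cs^\alpha):s\in H_0^1(0,1),\ s\ge0\Big\}.$$

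If $-2<\alpha<0$, then $0<m<\infty$ and $0<\beta<1$. If $0<\alpha<2$, then $-\infty<m<0$ and $\beta>1$. The infimum is unchanged if $s$ is required to be positive inside the interval. By scaling, it depends continuously on the two coefficients, and it equals $m\ell^\beta$ on an interval of length $\ell$. We claim that the relation

$$D^2\ell^3=o(\ell^\beta)\tag{14}$$

is impossible.

If (14) holds, then (10), (13) and Young's inequality give $\Delta(I)=(m+o(1))\ell^\beta$. Choose $\lambda_0>0$ with $2\lambda_0^\theta<1$. Every large set contains points $a<a'<b$ such that both gaps are at least $\lambda_0(b-a)$. Otherwise each of its subsets could be covered by two intervals of $\lambda_0$ times its diameter, and iteration would show that the set is $\mathcal H^\theta$-null.

Take such triples in $K$, tending to $t_0$. Since $\sigma$ minimizes $\int L_0$,

$$\Delta([a,b])\ge\Delta([a,a'])+\Delta([a',b]).$$

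On the other hand, for either sign of $\alpha$,

$$m\big((b-a)^\beta-(a'-a)^\beta-(b-a')^\beta\big)\le-c_0(b-a)^\beta$$

with $c_0>0$. This contradiction proves the claim. If $\alpha\le1$, then $\beta\le3$ and (14) follows from (8). So that case is excluded.

The remaining cases are $1<\alpha\le2$, and $\alpha>0$ with $c>0$. Put $\alpha'=\alpha$ if $c<0$, and $\alpha'=2$ otherwise. Thus $1<\alpha'\le2$. From $\Delta(I)\le0$ and (13),

$$\kappa^2\ell\le C\ell(\kappa\ell)^{\alpha'}+CD\kappa\ell^2 .$$

Hence

$$\kappa\le C\big(\ell^{\alpha'/(2-\alpha')}+D\ell\big)\ \text{ if }\alpha'<2,\qquad\kappa\le CD\ell\ \text{ if }\alpha'=2.\tag{15}$$

In particular $\kappa=o(\ell)$.

By (12), $\lim\int_IU_n(x_n)^-\le C\kappa\ell^2$. By (11) and $\Delta(I)\le0$, also $\lim\int_IU_n(x_n)\le C\kappa\ell^2$. Together with (9), this gives

$$\lim\int_I|U_n(x_n)|\le C\kappa\ell^2,\qquad|j(a)-j_\sigma(a)|+|j(b)-j_\sigma(b)|\le C\kappa .\tag{16}$$

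Take $a=t_0$ and let $b\downarrow t_0$ in $K$. The quotient $(j(b)-j_0)/\ell$ tends to the Euler–Lagrange vector at $j_0$, which is therefore tangent to $\Sigma$. By the choice of $t_0$, the Euler–Lagrange flow locally preserves $\Sigma$. Since $j(a)\in\Sigma$, Gronwall's inequality and (16) give $D\le C\kappa$ for every $I$ close to $t_0$.

If $\alpha'<2$, then (15) gives $D\le C\ell^{\alpha/(2-\alpha)}$. So $D^2\ell^3\le C\ell^{\beta+2}$, and the impossible relation (14) holds. Hence $\alpha'=2$, and (15) gives $\kappa\le C\kappa\ell$. Thus $\kappa=0$ for all $I$ close to $t_0$.

Choose such an $I$ with $t_0$ in its interior. On it, $(z_n,w_n)\to(\sigma,0)$ in $H^1$. By (16), $V_n(x_n)\to V_0(t,\sigma)$ in $L^1$. Both limits are analytic, which contradicts $t_0\in Z$. □

**Lemma 4.** *Fix a definable family of lower semicontinuous real functions on $\mathbb R\times\mathbb R^N$, an integer $k\ge1$, and $R>0$. There is $C$ with the following property. Let $0<\eta\le1$, and let $y$ be $2\eta^2$-minimal on $I_0$ for a member $V$ of the family, with $|I_0|\le R$ and $\int_{I_0}(|y'|^2+|V(t,y)|)\le R$. Then $I_0$ has a partition into at most $C\eta^{-4/k}$ intervals $I$, each of which satisfies either $|I|\le\eta^2$, or $\|y'-P'\|_{L^2(I)}\le C\eta$ for some polynomial curve $P$ of degree at most $k$.*

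*Proof.* Define

$$\mathcal E(I)=\inf_{P,m}\int_I\Big(|y'-P'|^2+\big|V(t,y)-\langle P'',y\rangle-m(t)\big|\Big)dt,\qquad\Psi(I)=\big(|I|\,\mathcal E(I)\big)^{1/k},$$

where $P$ and $m$ are polynomials of degrees at most $k$ and $2k$. The quantity $\mathcal E$ is monotone under inclusion.

We claim that there is $A$, depending only on $k$ and the family, with the following property. If $y$ is $\varepsilon$-minimal on $I$ and $\mathcal E(I)>A\varepsilon$, then $I$ has a partition into at most $A$ intervals $J$ such that

$$\sum_J\Psi(J)\le\tfrac12\Psi(I).\tag{17}$$

Suppose this fails for $A=n$, for every $n$. In the $n$-th counterexample write $I=[a,a+\ell]$ and $\mathcal E=\mathcal E(I)$. Choose $P,m$ that give an integral at most $2\mathcal E$, with $P(a)=y(a)$. Rescale by

$$t=a+\ell\tilde t,\qquad y=P(t)+\sqrt{\ell\mathcal E}\,\tilde y,\qquad V_n(\tilde t,\tilde y)=\frac\ell{\mathcal E}\big(V(t,y)-\langle P''(t),y\rangle-m(t)\big).$$

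The sequence $(V_n)$ is tame, because only finitely many parameters have been added. By integration by parts, the old action is $\mathcal E$ times the new one, plus a term that depends only on the endpoints. So the rescaled curves are $1/n$-minimal and satisfy the hypotheses of Lemma 3. Their quantities $\mathcal E_n(J)$ equal the original ones divided by $\mathcal E$. In particular, $\mathcal E_n(J)\le\mathcal E_n([0,1])=1$.

Cover the set $Z$ of Lemma 3 by the relative interiors of finitely many disjoint closed intervals with $\sum|J|^{1/k}\le1/4$. These contribute at most $1/4$ to the sum in (17). On the rest of $[0,1]$, Lemma 3 and Taylor's formula give $\lim\mathcal E_n(J)\le C|J|^{2k+1}$. A fine enough partition of the rest therefore contributes less than $1/4$ for large $n$. One fixed finite partition thus satisfies (17) for large $n$. This contradiction proves the claim.

Start from $I_0$, and subdivide according to (17) whenever $|I|>\eta^2$ and $\mathcal E(I)>2A\eta^2$. The sum of $\Psi$ over all generations is at most $2R^{2/k}$. Each subdivided interval has $\Psi\ge\eta^{4/k}$. So there are at most $C\eta^{-4/k}$ subdivisions, and the final intervals have the required properties. □

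*Proof of Theorem 2.* **(a)** We pass from time to action by the classical change of variable of Maupertuis and Jacobi.

As $h\downarrow0$, the minimum time from $x(0)$ to $x(T_0)$ in the medium $v+h$ tends to that in $v$. Indeed, by upper semicontinuity and Fatou's lemma, uniform limits of solutions for $v+h$ are solutions for $v$. Choose $h\in(0,1]$ such that $x$ has defect at most $2\eta^2$ in $v+h$.

Let $n=1/(v+h)$ now denote the refractive index. Then $n\ge c:=1/(\Lambda+1)$. The potentials $V=n^2/2$ are lower semicontinuous and form a definable family as $v$ and $h$ vary. So no constant below depends on $h$.

Introduce $\tau$ by $dt=n(x)^2d\tau$, and put $y(\tau)=x(t)$. We write $n$ also for $n(y(\tau))$. Then $|y'|\le n$ and $\int n^2d\tau=T_0$, and the domain of $y$ has length at most $T/c^2$. The action of $y$ equals

$$T_0-\tfrac12\int(n^2-|y'|^2)\,d\tau .$$

Any curve $\tilde y$ with the same endpoints has action at least $\int n(\tilde y)|\tilde y'|$. This is its travel time at full speed, so it is at least $T_0-2\eta^2$. Hence $y$ is $2\eta^2$-minimal, and

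$$\int(n-|y'|)^2d\tau\le\int(n^2-|y'|^2)\,d\tau\le4\eta^2.\tag{18}$$

Apply Lemma 4 with an integer $k>5/\delta$.

**(b)** We return to the variable $t$ on each interval $I$ of the partition. If $|I|\le\eta^2$, take $g=0$ on the corresponding time interval. The squared error is $\int_I|y'|^2n^{-2}d\tau\le\eta^2$.

Otherwise, let $P$ be the polynomial given by Lemma 4. Put $n_0=\max\{|P'|,c\}$ and $G=P'/n_0^2$. By (18), $\|n-n_0\|_{L^2(I)}\le C\eta$. Moreover,

$$|y'/n-nG|\le c^{-1}\big(|y'-P'|+2|n-n_0|\big).$$

Since $x'=y'/n^2$ and $dt=n^2d\tau$, it follows that

$$\int|x'(t)-G(\tau(t))|^2dt\le C\eta^2\tag{19}$$

on the corresponding time interval.

Let $\Theta$ be a primitive of $n_0^2$. It is piecewise polynomial, so $H=G\circ\Theta^{-1}$ is semialgebraic, of complexity bounded in terms of $k$ and $N$. Also $|H|\le1/c$. Split its domain into boundedly many intervals, inside which $H$ is smooth and the components of its derivatives up to order $k+1$ have constant signs. As in Lemma 1, on each of them

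$$|H^{(i)}(u)|\le C\,\mathrm{dist}(u,\text{endpoints})^{-i},\qquad i\le k .$$

We treat the left half of such an interval; the right half is symmetric. Let $u_0$ be its left endpoint and $t_0$ the corresponding time. Put $r=t-t_0$ and $u=\Theta(\tau(t))-u_0$. The numbers $\sqrt r$ and $\sqrt u$ are the $L^2$ norms of $n$ and $n_0$ on the same interval. Hence $|\sqrt r-\sqrt u|\le C\eta$.

Choose $C_1$ so large that $\frac23r\le u\le\frac32r$ whenever $r\ge C_1\eta^2$. For $r<C_1\eta^2$ take $g=0$, with squared error $O(\eta^2)$. For $r\ge C_1\eta^2$,

$$|G(\tau(t))-H(u_0+r)|=|H(u_0+u)-H(u_0+r)|\le C\eta/\sqrt r .$$

Since $r\le T$, the square of this has integral at most $C\eta^2\log(1/\eta)$. Divide this range of $r$ geometrically, with ratio $1+\eta^{1/k}$. This produces at most $C\eta^{-1/k}\log(1/\eta)$ intervals. On each of them, a Taylor polynomial $g$ of degree $k-1$ approximates $H(u_0+r)$ to within $C\eta$.

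Use (19) and sum over the partition. The total number of pieces is at most $C\eta^{-5/k}\log(1/\eta)$, and

$$\|x'-g\|_{L^2}^2\le C\eta^{2-4/k}\log(1/\eta).$$

Since $k>5/\delta$, the theorem follows. □

*Proof of Theorem 1.* Let first $p\le2$. Put $\rho=\|x-\bar x\|_\infty$ and $\eta=\rho^{1/p}+\sqrt\varepsilon$. We may assume $0<\eta\le1/2$. Apply Theorem 2 to both solutions, and take the common refinement of the two partitions. We obtain $M\le C\eta^{-\delta}$ intervals and a decomposition

$$x'-\bar x'=Q+r,\qquad\|r\|_{L^2}\le C\eta^{1-\delta},$$

where $Q$ is a polynomial of degree at most $k$ on each interval $J$. By the equivalence of norms on polynomials,

$$\|Q\|_{L^\infty(J)}\le\frac C{|J|}\sup_{a,b\in J}\Big|\int_a^bQ\Big|\le\frac{C\rho}{|J|}+\frac{C\|r\|_{L^2(J)}}{|J|^{1/2}} .$$

Since $|x'-\bar x'|\le2\Lambda$, we have on $J$

$$|x'-\bar x'|\le C\min\{1,\rho/|J|\}+C|J|^{-1/2}\|r\|_{L^2(J)}+|r| .$$

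The $p$-th power of the first term has integral at most $C\rho$ on $J$. The other two terms have $L^2(0,T_0)$ norm at most $C\|r\|_{L^2}$. Therefore

$$\|x'-\bar x'\|_{L^p}\le C(M\rho)^{1/p}+C\|r\|_{L^2}\le C\eta^{1-\delta}.$$

For $p>2$, use the case $p=2$ and the inequality $\|x'-\bar x'\|_{L^p}^p\le(2\Lambda)^{p-2}\|x'-\bar x'\|_{L^2}^2$. □

Theorem 1 allows the two solutions to lie in different media. It therefore also applies to approximation methods that enlarge the constraint set or regularize the speed within a bounded definable family, with a constant independent of the regularization parameter. The constant comes from a compactness argument and is not explicit. We do not know whether (2) holds with $\delta=0$.
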